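# Weisfeiler Lehman Test without Boundaries: A Tight Depth Bound for Lower and Upper Adjacency on Covered Combinatorial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Combinatorial Complex Weisfeiler-Lehman (CCWL) test refines cell colors through boundary, co-boundary, lower and upper neighborhoods. Recent work proposes keeping only the last two. We determine the cost of this reduction when cells are initially colored by rank and complexes are covered, meaning that no cell has exactly one face or exactly one coface. With one-hop adjacency the reduction loses expressive power, even on ring liftings of connected regular graphs. With two non-backtracking hops it recovers the full test after an additive delay of $O(\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ bounds the numbers of faces and cofaces of a cell. Our main lower bound shows that no fixed number of hops does better. For every fixed $k$, there are covered hypergraphs that the full test separates in two rounds, while the $k$-hop reduced test needs $\Omega(\log\Delta/\log\log\Delta)$ rounds.

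## 1. Introduction

Combinatorial complexes give graphs, hypergraphs and cell complexes a common description (Hajij et al., 2022). Message passing on them can use four neighborhoods, and a basic design question is which of these can be omitted. On simplicial and regular cell complexes, boundary and upper adjacency are enough (Bodnar et al., 2021a;b).

Anonymous (2026), which we call the CCWL paper, proposes using only lower and upper adjacency. Its Theorem 4.8 states that this loses nothing, and its network CCIN is built on that rule. The proof divides message multiplicities by cell sizes, and for this purpose it puts the numbers of faces and cofaces into the initial colors. The test itself (Definition 4.2 there) starts from ranks alone.

The difference matters. An edge in four squares receives twelve upper messages, and so does an edge in six triangles. To count its cofaces, an edge needs their sizes. To find its own size, a 2-cell needs the coface counts of its edges. Definition 4.2 also allows higher *neighborhood orders*, without developing them. We ask whether a higher order breaks this circle, and how many rounds that takes.

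**Contributions:** For rank-initialized tests on finite covered complexes, with order measured in non-backtracking hops, we prove the following.

- **(Separation)** Order one is strictly weaker than the full test. On ring liftings it cannot decide whether a graph has a triangle, although every triangle is a 2-cell (Theorem 4.2).
- **(Upper bound)** Order two simulates the full test with additive delay $O(\log\Delta/\log\log\Delta)$, whatever the size and dimension of the complex (Theorem 4.3).
- **(Lower bound)** Every fixed order needs delay $\Omega(\log\Delta/\log\log\Delta)$, already on hypergraphs (Theorem 4.4).

## 2. Related Works

**Reduced Neighborhoods.** Bodnar et al. (2021a;b) introduced the argument that recovers co-boundary colors from upper messages by dividing out multiplicities. The CCWL paper applies it in both directions, and we reuse it in Lemma 4.1. Choi et al. (2026) study related reductions on graded posets. Multi-hop message passing on graphs is analyzed by Feng et al. (2022).

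**Depth of Simulation.** The closest quantitative result is that of Baris (2026), who treats the complementary reduction. Keeping only boundary and co-boundary at most doubles the number of rounds, and the factor two is attained. In distributed computing, Lempiäinen (2015) proves a tight $\Theta(\Delta)$ overhead for a model that cannot count identical messages. In our model messages can be counted, but the cells they pass through cannot be counted directly.

**Combinatorial Tools.** Irregular graphs in which all nodes start equally many non-backtracking 2-walks are known from the theory of graphs with two main eigenvalues (Hagos, 2002; Hayat et al., 2016). Theorem 4.2 realizes such a graph as the edge–ring incidence graph of a regular graph. We also use the Kantorovich inequality, the finite-difference identities familiar from the Prouhet–Tarry–Escott problem, and the standard passage from residual finiteness to large girth.

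## 3. Preliminaries

A combinatorial complex is a finite family of nonempty subsets of a ground set, called cells, with an order-preserving rank function. All singletons are cells of rank 0. Write $\sigma\prec\delta$ if $\sigma\subset\delta$ and $\mathrm{rk}\,\delta=\mathrm{rk}\,\sigma+1$. The *faces* and *cofaces* of $\sigma$ are
$$\mathcal B(\sigma)=\{\delta:\delta\prec\sigma\},\qquad \mathcal C(\sigma)=\{\delta:\sigma\prec\delta\}.$$
A hypergraph is a complex with ranks 0 and 1. The *ring lifting* of a graph has its vertices, its edges and its induced cycles of length at most 6 (*rings*) as cells of ranks 0, 1 and 2. The CCWL paper uses this ring size for most of its datasets.

**Definition 3.1 (Covered Complex).** *A complex is covered if $|\mathcal B(\sigma)|\ne1$ and $|\mathcal C(\sigma)|\ne1$ for every cell. It has degree at most $\Delta$ if all these numbers are at most $\Delta$.*

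This is the coverage condition of the CCWL paper (Appendix A.3 there), imposed on all cells. It excludes free faces.

Let $\Gamma_r$ be the bipartite graph of $\prec$ between ranks $r$ and $r+1$. A walk is *non-backtracking* if it never returns at once along the edge it has just used. For a cell of rank $r$, an *upper walk of order $j$* is a non-backtracking walk of length $2j$ in $\Gamma_r$ starting at that cell. *Lower walks* use $\Gamma_{r-1}$.

Given a coloring $c$, let $c_{\uparrow,j}(\sigma)$ and $c_{\downarrow,j}(\sigma)$ be the multisets of color sequences along these walks. For $j=1$ they are the usual multisets of (bridge, neighbor) colors. As in the proofs of the CCWL paper, a cell is not its own neighbor. Let $c_{\mathcal B}(\sigma)$ and $c_{\mathcal C}(\sigma)$ be the multisets of face and coface colors.

**Definition 3.2 (Full and Reduced Tests).** *Put $a^{(0)}=b_k^{(0)}=\mathrm{rk}$. The full test $a$ and the reduced test $b=b_k$ of order $k$ update every cell by*
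$$a^{(t+1)}=\mathrm{HASH}\big(a^{(t)},a^{(t)}_{\mathcal B},a^{(t)}_{\mathcal C},a^{(t)}_{\downarrow,1},a^{(t)}_{\uparrow,1}\big),\qquad b^{(t+1)}=\mathrm{HASH}\big(b^{(t)},(b^{(t)}_{\downarrow,j},b^{(t)}_{\uparrow,j})_{1\le j\le k}\big),$$
*where HASH is injective. A test separates two complexes at round $t$ if their color histograms then differ.*

**Definition 3.3 (Delay).** *The delay $\tau_k(\Delta)$ is the least $\tau$ such that $b_k^{(t+\tau)}$ refines $a^{(t)}$ for all $t$, on every covered complex of degree at most $\Delta$. It is $\infty$ if there is no such $\tau$.*

Disjoint unions are allowed here. So if $a$ separates two such complexes at round $t$, then $b_k$ separates them at round $t+\tau_k(\Delta)$.

## 4. Reduced Weisfeiler Lehman of Higher Order

We first isolate what the known division argument gives.

**Lemma 4.1.** *On a covered complex, if $b_k^{(\tau)}(\sigma)$ determines $|\mathcal B(\sigma)|$ and $|\mathcal C(\sigma)|$, then $b_k^{(t+\tau)}$ refines $a^{(t)}$ for all $t$.*

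*Proof.* A coface $\delta$ of $\sigma$ is the bridge of exactly $|\mathcal B(\delta)|-1\ge1$ upper walks of order one from $\sigma$. From round $\tau$ on, the color of $\delta$ determines this number. Dividing by it recovers the multiset of coface colors. Faces are treated in the same way, and the claim follows by induction on $t$. ∎

At order one, the hypothesis of this lemma may never be met.

**Theorem 4.2.** *There are connected regular graphs $G$ and $H$ with covered ring liftings such that:*

1. *every edge of $G$ lies in a triangle, and $H$ has no triangle;*
2. *the full test separates the liftings at round one;*
3. *the reduced test of order one never splits a rank into two colors, and never separates the liftings.*

Thus Theorem 4.8 of the CCWL paper fails under the initialization of its Definition 4.2. One more hop repairs it.

**Theorem 4.3.** *On every covered complex of degree at most $\Delta$, the reduced test of order two determines $|\mathcal B(\sigma)|$ and $|\mathcal C(\sigma)|$ for all cells within $O(\log\Delta/\log\log\Delta)$ rounds.*

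Order two reveals two moments of the sizes of the cells incident to a given cell. The Kantorovich inequality then halves the uncertainty about degrees every few rounds, which gives $O(\log\Delta)$. The extra factor $\log\log\Delta$ comes from showing that only a few rounds can make slow progress. This bound is optimal.

**Theorem 4.4.** *For every $k\ge2$ and $t\ge1$, there are two covered hypergraphs of degree at most $(t+1)^{O_k(t)}$ that the full test separates at round two, and that the reduced test of order $k$ does not separate at round $t$.*

The three theorems are proved in Appendices A, B and C. Together they determine the delay.

**Corollary 4.5.** *For all large $\Delta$, we have $\tau_1(\Delta)=\infty$. For every fixed $k\ge2$,*
$$\tau_k(\Delta)=\Theta\!\left(\frac{\log\Delta}{\log\log\Delta}\right),$$
*and $b_k$ and $a$ have the same stable partition on every covered complex.*

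*Proof.* The first claim follows from Theorem 4.2. Since $b_k^{(t)}$ refines $b_2^{(t)}$, Theorem 4.3 and Lemma 4.1 give the upper bound. The pair in Theorem 4.4 forces a delay of at least $t-1$, which gives the lower bound.

Finally, a stable color of $a$ determines the number of faces and cofaces of each color. It therefore determines the number of non-backtracking walks with any color sequence, so the stable coloring of $a$ refines every $b_k^{(t)}$. ∎

**Remark.** Theorem 4.4 also holds if order $j$ is read as "distance exactly $j$ in the lower or upper adjacency graph". Replace the two incidence graphs by finite covering graphs with the same number of sheets and girth above $4k$. Colors are preserved, and the two readings then agree. Theorem 4.3 is proved only for the non-backtracking reading.

## 5. Combinatorial Complex Neural Networks

Call a network *reduced of order $k$* if each layer updates a cell from its own state and from the multisets of state sequences along its lower and upper walks of order at most $k$. Its readout may be any function of the multisets of final states in each rank. CCIN with lower and upper messages is reduced of order one when messages are summed over (bridge, neighbor) pairs.

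**Corollary 5.1.** *Suppose that input features depend only on rank. Then, for all widths and weights:*

1. *a reduced network of order one, of any depth, gives equal outputs on the ring liftings in Theorem 4.2;*
2. *for fixed $k\ge2$ and large $\Delta$, some pair of covered hypergraphs of degree at most $\Delta$ is separated by two rounds of the full test, but requires depth $\Omega(\log\Delta/\log\log\Delta)$ from every reduced network of order $k$.*

*Proof.* By induction, the state after layer $t$ is a function of $b_k^{(t)}$. ∎

In the liftings of Theorem 4.2, two cells share at most one face and at most one coface. Part 1 therefore also holds if each neighbor is counted once and bridges are ignored.

## 6. Conclusion

On covered complexes, lower and upper adjacency can replace the other two neighborhoods with no delay if face and coface counts are supplied as features. From ranks alone, order one cannot replace them, and every fixed higher order has worst-case delay $\Theta(\log\Delta/\log\log\Delta)$. We have not determined the sharp dependence on $k$, or the delay as a function of the number of cells.

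## A. Order One on Ring Liftings

**Lemma A.1.** *Let $F$ be a finite connected graph with at least one edge. Let $d$ be a common multiple of its degrees that exceeds all of them. For some $n_0$ and every positive multiple $n$ of $n_0$, there is a connected $d$-regular graph on $n$ vertices that is an edge-disjoint union of induced copies of $F$, with every cycle of length at most 6 inside one copy.*

*Proof.* For $v\in V(F)$, let $A_v$ be the cyclic group of order $d/\deg v$. A free product of finite groups is residually finite (Gruenberg, 1957). Hence the free product of the $A_v$ has a finite quotient $Q$ in which no nonempty reduced word of at most six syllables is trivial.

Form a bipartite graph $\Lambda$ by joining each $q\in Q$ to the *junctions* $(v,qA_v)$, $v\in V(F)$. It is connected and has minimum degree at least two. A cycle of length $2j$ gives a trivial reduced word of $j$ syllables, so the girth exceeds 12. Since $\Lambda$ contains a cycle, it has connected covering graphs with any number of sheets, and their girth is no smaller.

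In such a covering graph, replace each node over $Q$ by a copy of $F$, placing its vertex $v$ at the adjacent junction labeled $v$. Each junction gets degree $|A_v|\deg v=d$. Two copies share at most one vertex, so copies are induced. A cycle of length at most 6 with edges from several copies would give a closed non-backtracking walk of length at most 12 in the covering graph, which is impossible. ∎

***Proof of Theorem 4.2.*** We build two blocks and then make them regular.

*First block.* A large honeycomb torus is a cubic graph of girth 6 in which each edge lies in two hexagons and two hexagons share at most one edge. Lemma A.1 turns it into a 6-regular graph with the same three properties, say on $n$ vertices. Let $F_1$ be obtained by adding an apex joined to all these vertices.

The rings of $F_1$ are $3n$ triangles and $n$ hexagons, and $F_1$ has $4n$ edges. An apex edge lies in six triangles. Every other edge lies in one triangle and two hexagons.

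*Second block.* Lemma A.1 with $F=K_2$ gives a connected 4-regular graph $P$ of girth at least 7. Let $F_2$ be the Cartesian product $P\square P$.

A cycle of length at most 6 in $F_2$ projects in each factor to a nontrivial closed walk on a tree, and one of these walks has length two. So the cycle bounds a $1\times1$ or a $1\times2$ rectangle, and the latter has a chord. The rings are therefore the products of two edges. Each edge lies in four of them, so $F_2$ also has as many rings as edges.

The numbers of walks of order one between edges and rings are as follows.

| Cell | Walks | Number |
|---|---|---|
| apex edge of $F_1$ | upper | $6\cdot2=12$ |
| other edge of $F_1$ | upper | $2+2\cdot5=12$ |
| triangle of $F_1$ | lower | $5+5+2=12$ |
| hexagon of $F_1$ | lower | $6\cdot2=12$ |
| edge of $F_2$ | upper | $4\cdot3=12$ |
| square of $F_2$ | lower | $4\cdot3=12$ |

Apply Lemma A.1 to $F_1$ and $F_2$, with the same $d$ and the same number of vertices, to obtain $G$ and $H$. Their rings are exactly the rings of the copies. So both liftings are covered, they have equally many cells in each rank, and the table applies to them. In both, every vertex has $d$ upper walks of order one and every edge has $2(d-1)$ lower ones.

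By induction, $b_1^{(t)}$ is the same function of rank on both liftings. The full test sees ring sizes at round one and so separates them. ∎

## B. Proof of the Upper Bound

### B.1. Two Moments

Fix a rank $r$. By coverage, a cell is isolated in $\Gamma_r$ exactly when it starts no walk of order one there, and this is known after one round. Delete these cells and call the remaining graph $\Gamma$. Its degrees lie in $[2,\Delta]$, and we must show that the colors come to determine them.

Let $\mathcal P_s$ be the partition of $V(\Gamma)$ by $b_2^{(2s)}$, and let $[v]_s$ be the class of $v$. Write $n_v(A)=|N(v)\cap A|$.

**Lemma B.1.** *Let $J\in\mathcal P_s$, and let $A$ be a union of classes of $\mathcal P_s$. For $i=1,2$, the sum*
$$\sum_{e\in N(v)\cap J}|(N(e)\cap A)\setminus\{v\}|^i$$
*depends only on $[v]_{s+1}$.*

*Proof.* Put $y_e=|(N(e)\cap A)\setminus\{v\}|$. Then $\sum y_e$ counts the non-backtracking walks $v,e,u$ with $e\in J$ and $u\in A$. It is known at round $2s+1$.

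Let $h(u)$ count the non-backtracking 2-walks from $u$ that end in $A$. This is also known at round $2s+1$. So the sum of $h(u)$ over the walks $v,e,u$ above is known at round $2s+2$.

Subtract the number of non-backtracking walks $v,e,u,e',u'$ with $e\in J$ and $u,u'\in A$. What remains counts the cases $e'=e$, and it equals $\sum y_e(y_e+\mathbf 1[v\in A]-1)$. This determines $\sum y_e^2$. ∎

**Lemma B.2 (Kantorovich).** *Suppose two lists of numbers in $[m,M]$, with $m>0$, have lengths $n\ge n'\ge1$, the same sum $p_1$, and the same sum of squares $p_2$. Then*
$$\frac n{n'}\le\frac{p_2}{m\,p_1},\qquad \frac n{n'}-1\le\frac{(M-m)^2}{4mM}.$$

*Proof.* Cauchy–Schwarz gives $n'\ge p_1^2/p_2$. Together with $n\le p_1/m$, this proves the first bound. Summing $(y-m)(M-y)\ge0$ over the first list gives $nmM+p_2\le(m+M)p_1$. By AM–GM, $4nmMp_2\le(m+M)^2p_1^2$, which proves the second. ∎

Put $\omega(v)=\deg v-1\ge1$, and let $p_i(v,J)=\sum_{e\in N(v)\cap J}\omega(e)^i$. For $J\in\mathcal P_s$, both $p_1$ and $p_2$ are constant on each $K\in\mathcal P_{s+1}$, by Lemma B.1 with $A=V(\Gamma)$. This has two consequences.

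- We have $n_v(J)=0$ exactly when $p_1=0$. So either all or none of the nodes of $K$ have a neighbor in $J$. In the first case we say that $K$ *sees* $J$.
- We have $n_v(J)=1$ exactly when $p_1^2=p_2>0$. This too holds for all or none of $K$. When it holds, the unique neighbor has degree $p_1+1$, which depends only on $K$ and $J$.

When $n_v(A)>0$ for all $v\in K$, define
$$\rho(K,A)=\frac{\max_{v\in K}n_v(A)}{\min_{v\in K}n_v(A)}.$$
Let $D_s(v)=\rho([v]_s,V(\Gamma))$. This is the ratio of the largest to the smallest degree in the class of $v$. It is at most $\Delta$ and does not increase with $s$. We must show that it reaches 1.

For a class $J$, put $m(J)=\min_J\omega$. Since $m(J)+1\le2m(J)$,
$$\omega(u)\le 2\,m(J)\,D_s(u)\qquad(u\in J\in\mathcal P_s).\tag{1}$$

### B.2. Propagation of Degree Information

Let $\varphi(z)=\min(z/2,z^2)$ for $z\ge0$.

**Lemma B.3.** *Let $K\in\mathcal P_{s+1}$ see $J\in\mathcal P_s$. Let $A$ be a union of classes of $\mathcal P_s$, and put $\varepsilon=\mathbf 1[K\subseteq A]$. If $n_e(A)\ge1+\varepsilon$ for all $e\in J$, then*
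$$\rho(K,J)-1\le\varphi(\rho(J,A)-1).$$
*In particular, $\rho(K,J)\le\rho(J,A)$.*

*Proof.* Let $m\ge1$ and $M$ be the extreme values of $n_e(A)-\varepsilon$ on $J$. Then $z=(M-m)/m$ is at most $2(\rho(J,A)-1)$. Lemmas B.1 and B.2 give
$$\rho(K,J)-1\le\frac{(M-m)^2}{4mM}\le\frac{\min(z,z^2)}4=\varphi(z/2).\qquad∎$$

**Lemma B.4.** *For adjacent nodes $u$ and $v$,*
$$D_{s+3}(v)\le\rho([v]_{s+1},[u]_s)\le D_s(u).$$

*Proof.* The second inequality is Lemma B.3 with $A=V(\Gamma)$.

For the first, put $I=[u]_s$, $K=[v]_{s+1}$, $K'=[v]_{s+3}$ and $\rho=\rho(K,I)$. The degree of $v'\in K'$ is $n_{v'}(I)+\sum_J n_{v'}(J)$, where $J$ runs over the classes of $\mathcal P_{s+2}$ that are seen by $K'$ and are disjoint from $I$. The first term varies over $K'$ by a factor of at most $\rho$.

Each such $J$ sees $K$. Lemma B.3 with $A=I$ and $\varepsilon=0$ gives $\rho(J,K)\le\rho$. There are two cases.

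- The nodes of some such $J$ have exactly one neighbor in $K$. All these neighbors have the same degree, and they include all of $K'$. Hence $D_{s+3}(v)=1$.
- For every such $J$, all its nodes have at least two neighbors in $K$. Lemma B.3 with $A=K$ and $\varepsilon=1$ gives $\rho(K',J)\le\rho(J,K)\le\rho$. Every term of the degree then varies by a factor of at most $\rho$, so $D_{s+3}(v)\le\rho$. ∎

We record two consequences. First, $D_{s+4}(v)\le\max_{u\in N(v)}\rho([v]_{s+4},[u]_{s+3})$, and $D_{s+3}(u)\le D_s(v)$ for each such $u$. So Lemma B.3 gives
$$D_{s+4}(v)-1\le\varphi(D_s(v)-1).\tag{2}$$
Second, if $v$ has a neighbor in $J\in\mathcal P_s$, then Lemma B.4 and the first bound of Lemma B.2 give
$$p_2(v,J)\ge m(J)\,D_{s+3}(v)\,p_1(v,J).\tag{3}$$

### B.3. Few Rounds Are Slow

Fix a node $o$ and write $D_s=D_s(o)$. For $e\in N(o)$ and $u\in N(e)$, Lemma B.4 gives
$$D_{j+3}(e)\ge D_{j+6},\qquad D_j(u)\le D_{j-6}\qquad(j\ge6).\tag{4}$$
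Given $g\ge2$, call an index $s\ge7$ *slow* if $D_{s+6}\ge2$ and $D_{s-7}\le gD_{s+6}$.

**Lemma B.5.** *There are $O(g^2\log g)$ slow indices.*

*Proof.* The *weight* of a set of nodes is the sum of $\omega$ over it. We find one set $U$ in which every slow index accounts for a fixed share of the weight. Let $s$ be the first slow index.

*Step 1: a set of small average weight.* Take $J\in\mathcal P_s$ meeting $N(o)$. By (3), some $e\in N(o)\cap J$ has $\omega(e)\ge m(J)D_{s+3}$. Choose $e'\in J$ with $\omega(e')=m(J)$. Then $\deg e/\deg e'\ge D_{s+3}/2$. So some $I\in\mathcal P_{s-1}$ seen by $J$ satisfies $n_e(I)\ge n_{e'}(I)D_{s+3}/2$.

Put $U=N(e)\cap I$ and $m=m(I)$. By (1) and (4), the weight of $U$ is
$$p_1(e,I)=p_1(e',I)\le\frac{2|U|}{D_{s+3}}\cdot2mD_{s-7}\le4gm|U|.\tag{5}$$
Hence at least half of the nodes of $U$ have $\omega\le8gm$. Call them *light*. Their total weight is at least $m|U|/2$.

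*Step 2: the share of a slow index.* Let $j$ be slow, and let $I'\in\mathcal P_j$ contain a light node. Then $I'\subseteq I$ and $m\le m(I')\le8gm$. Put $h=m(I')D_{j+6}$, and let $W$ be the weight of $U\cap I'=N(e)\cap I'$.

By (3) and (4), the sum of $\omega^2$ over $U\cap I'$ is at least $hW$. Nodes with $\omega<h/2$ contribute at most $hW/2$ to it. By (1), (4) and slowness, $\omega\le2gh$ on $I'$. So the nodes of $U\cap I'$ with $h/2\le\omega\le2gh$ have weight at least $W/(4g)$.

Summing over all such $I'$ shows that
$$E_j=\{u\in U:\ mD_{j+6}/2\le\omega(u)\le16g^2mD_{j+6}\}$$
has weight at least $m|U|/(8g)$.

*Step 3: the shares overlap little.* Suppose $j<j'$ are slow and $E_j$ meets $E_{j'}$. Then $D_{j+6}\le32g^2D_{j'+6}$. By (2), $D_i\ge2D_{i+4}-1\ge\frac32D_{i+4}$ whenever $D_{i+4}\ge2$. Hence $j'-j=O(\log g)$, and each node lies in $O(\log g)$ of the sets $E_j$. Comparing their total weight with (5) proves the lemma. ∎

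***Proof of Theorem 4.3.*** The ratios $D_{s-7}/D_{s+6}$, $s\ge7$, are at least 1, and their product telescopes to at most $\Delta^{13}$. So at most $13\log\Delta/\log g$ of them exceed $g$. By Lemma B.5, the number of $s$ with $D_s\ge2$ is
$$O(g^2\log g+\log\Delta/\log g).$$
Taking $g=\max(2,(\log\Delta)^{1/3})$ makes this $O(\log\Delta/\log\log\Delta)$.

Once $D_s<2$, inequality (2) gives $D_{s+4+4i}-1\le2^{-2^i}$ for all $i\ge0$. This falls below $1/\Delta$ for some $i=O(\log\log\Delta)$. A ratio of positive integers at most $\Delta$ that is this close to 1 equals 1. The bound is uniform in $o$ and $r$. ∎

## C. Proof of the Lower Bound

Fix $k\ge2$ and $t\ge1$, and set
$$\ell=6k,\qquad T=2\ell kt,\qquad L=2T.$$
We first replace walks by stars. We then give each node a binary string, arranged so that one round of counting stars reveals at most $2\ell$ more of its bits.

### C.1. From Walks to Stars

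In a bipartite graph, a *star* at $v$ is a tuple $(e,u_1,\dots,u_r)$ with $1\le r\le k$, $e\in N(v)$ and $u_i\in N(e)\setminus\{v\}$. The $u_i$ may repeat. Let $\mu_0(v)$ be the side of $v$. Let $\mu_{s+1}(v)$ consist of $\mu_s(v)$ and the multiset of $\mu_s$-color sequences of the stars at $v$.

**Lemma C.1.** *On incidence graphs of hypergraphs, $\mu_{ki}$ refines $b_k^{(i)}$ for all $i$.*

*Proof.* Suppose $\mu_s$ refines a coloring $c$. For a color word $p$ of length $2j$, let $G_p(v)$ count the non-backtracking walks from $v$ whose subsequent nodes have $c$-colors $p$. For $e\in N(v)$, let $F_p(v,e)$ count those whose first step is not to $e$. Let $\mathbf n_e$ be the vector counting the $\mu_{s+j}$-colors in $N(e)$. We prove the following by induction on $j\le k$.

- $G_p(v)$ is determined by $\mu_{s+j}(v)$.
- $F_p(v,e)$ is a polynomial of degree at most $j$ in $\mathbf n_e$, whose coefficients depend only on $p$, $\mu_{s+j}(v)$ and $\mu_{s+j}(e)$.

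For $j=0$, both counts are 1. Now let $j<k$ and $p=(p_1,p_2,p')$, with $p'$ of length $2j$. The number of walks of color $p$ that begin with $v,e$ is
$$H(v,e)=\mathbf 1[c(e)=p_1]\sum_{u\in N(e)\setminus\{v\},\ c(u)=p_2}F_{p'}(u,e).$$
Let $\mathbf n'_e$ count the $\mu_{s+j}$-colors in $N(e)\setminus\{v\}$. Grouping the $u$ by color writes $H(v,e)$ as a polynomial in $\mathbf n'_e$ of degree at most $j+1\le k$, with no constant term. Its coefficients depend only on $p$ and the $\mu_{s+j}$-colors of $v$ and $e$.

A nonconstant monomial in $\mathbf n'_e$, summed over the $e\in N(v)$ of one color, counts stars with a given color sequence. So $G_p(v)=\sum_eH(v,e)$ is determined by $\mu_{s+j+1}(v)$. Also $F_p(v,e)=G_p(v)-H(v,e)$ has the required form, because coarser color counts are sums of finer ones.

Thus $\mu_{s+k}$ refines one reduced update of $c$. The lemma follows by induction on $i$. ∎

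### C.2. Weights on Binary Strings

Let $x,y\in\{0,1\}^{T+\ell}$ and $\lambda,\nu\in\{1,\dots,k+2\}$. Write $x_{\le m}$ for the prefix of length $m$, $\bar x$ for $x_{\le T}$, and $|x|$ for the number of ones. Write $y\sqsupseteq u$ if $u$ is a prefix of $y$.

In the next lemma, the total mass scales with $\lambda L^{|x|}$, while the moments of orders $1,\dots,k$ depend only on a prefix of $x$.

**Lemma C.2.** *There are integers $0\le w(x,\lambda;y)\le T^{O_k(T)}$, positive whenever $y$ ends in $0^\ell$, and functions $\alpha_0,\dots,\alpha_k$ such that for all $0\le m\le T$ and $u\in\{0,1\}^m$,*
$$\sum_{y\sqsupseteq u}w(x,\lambda;y)=\lambda L^{|x|}\,\alpha_0(x_{\le m+\ell},u),\tag{6}$$
$$\sum_{y\sqsupseteq u}w(x,\lambda;y)\,L^{r|y|}=\alpha_r(x_{\le m+\ell},u)\qquad(1\le r\le k).\tag{7}$$

*Proof. Step 1: one distribution for each moment.* Generate $\bar y$ bit by bit, keeping a state $a\in\{0,1\}$ that starts at 0. At step $i\le T$, read $\xi=x_{i+\ell}$ and choose $b=y_i$. The new state is $a'=b$ if $\xi=1$, and $a'=a$ otherwise. Define the costs
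$$e_1=\begin{cases}\mathbf 1[b\ne a]&\text{if }\xi=1,\\ 2(1-b)&\text{if }\xi=0,\end{cases}$$
$$e_0=e_1+\xi-(1-b)+(a'-a),\qquad e_r=e_1+(r-1)(1-b)-(a'-a)\quad(2\le r\le k).$$
Their values for $(b=0,\ b=1)$ are as follows.

| | $e_0$ | $e_1$ | $e_r$, $r\ge2$ |
|---|---|---|---|
| $\xi=0$ | $(1,0)$ | $(2,0)$ | $(r+1,0)$ |
| $\xi=1,\ a=0$ | $(0,3)$ | $(0,1)$ | $(r-1,0)$ |
| $\xi=1,\ a=1$ | $(0,1)$ | $(1,0)$ | $(r+1,0)$ |

In each entry, one bit has cost 0 and the other has a cost $e\in[1,k+1]$. Choose the latter bit with probability $L^{-e}$, and the former otherwise. For each $0\le r\le k$ this defines a distribution $\pi_r(\cdot\mid x)$ on $\{0,1\}^T$. The probability of a prefix of length $m$ depends on $x$ only through $x_{\le m+\ell}$. Since $(1-1/L)^T\ge\frac12$,
$$\tfrac12L^{-\sum e_r}\le\pi_r(\bar y\mid x)\le L^{-\sum e_r},$$
where the sums run over the $T$ steps.

*Step 2: the target moments are comparable.* For fixed $x,\lambda,\bar y$, put
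$$z_0=\lambda L^{\sum\xi}\,\pi_0(\bar y\mid x),\qquad z_r=L^{r(T-|\bar y|)}\,\pi_r(\bar y\mid x)\quad(1\le r\le k).$$
Let $Z=L^{\sum(1-b-e_1)}$. The terms $a'-a$ telescope to the final state $a_T\in\{0,1\}$. So, up to factors in $[\frac12,1]$, the number $z_0$ equals $\lambda ZL^{-a_T}$, the number $z_1$ equals $Z$, and each $z_r$ with $r\ge2$ equals $ZL^{a_T}$. Since $\lambda\le L$,
$$Z/(2L)\le z_r\le LZ\qquad(0\le r\le k).$$

*Step 3: the last $\ell$ bits realize them.* Put $\beta=L^3$ and $Q=(\beta^{-(r-j)^2})_{0\le r,j\le k}$. In the maximum row-sum norm, $\|Q-I\|\le2/(\beta-1)$. So $Q$ is invertible and $\|Q^{-1}-I\|\le2/(\beta-3)$. The vector $\zeta=Q^{-1}z$ therefore satisfies
$$|\zeta_j-z_j|\le\frac{2LZ}{L^3-3}<\frac Z{2L},$$
and hence $0<\zeta_j<2z_j$.

Let $M=L^{(k+1)T}\,|\det(\beta^{k^2}Q)|$. Define
$$w\big(x,\lambda;\ \bar y\,1^{6j}0^{\ell-6j}\big)=M\beta^{-j^2}\zeta_j\qquad(0\le j\le k),$$
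and put $w=0$ for all other endings. Both $L^{(k+1)T}z$ and $\beta^{k^2}Q$ have integer entries, so $w$ is an integer by Cramer's rule. It is at most $T^{O_k(T)}$.

For $0\le r\le k$,
$$\sum_{y\sqsupseteq\bar y}w(x,\lambda;y)L^{r|y|}=ML^{r|\bar y|}\sum_j\beta^{2rj-j^2}\zeta_j=ML^{r|\bar y|}\beta^{r^2}z_r.$$
For $r=0$ this is $M\lambda L^{|x|-|x_{\le\ell}|}\pi_0(\bar y\mid x)$. For $r\ge1$ it is $M\beta^{r^2}L^{rT}\pi_r(\bar y\mid x)$. Summing over $\bar y\sqsupseteq u$ gives (6) and (7). ∎

### C.3. Node Types

A star at $v$ may not return to $v$. We compensate for this by giving every node one extra neighbor, whose prefix is recorded in a third coordinate.

A *type* is a triple $\theta=(x,\lambda,f)$ with $f\in\{0,1\}^T$. We call $x$ its *string*. Let $S=(k+2)2^{T+\ell}$, the number of types with a given $\bar x$. Multiply $w$ and all $\alpha_r$ by $2^{k+2}S$, which preserves Lemma C.2. For $1\le\nu\le k+2$, put
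$$q(\nu)=(-1)^{\nu-1}\binom{k+1}{\nu},\qquad q'(\nu)=(-1)^{\nu-1}\binom{k+1}{\nu-1}.$$
Differences of order $k+1$ annihilate polynomials of degree at most $k$. Hence
$$\sum_\nu q(\nu)=1,\qquad\sum_\nu q(\nu)\nu^r=0\ \ (1\le r\le k),\qquad\sum_\nu q'(\nu)\nu^r=0\ \ (0\le r\le k).\tag{8}$$

For $\theta=(x,\lambda,f)$ and $\eta=(y,\nu,g)$, a node of type $\theta$ is to have the following number of neighbors of type $\eta$:
$$n(\theta,\eta)=1+\mathbf 1[g=\bar x]\Big(w(x,\lambda;y)+\mathbf 1[y\text{ ends in }0^\ell]\;q(\nu)\big(\mathbf 1[\bar y=f]-S\big)\Big).\tag{9}$$
The term containing $q$ has absolute value at most $2^{k+1}S$, and $w\ge2^{k+2}S$ wherever that term occurs. So $n(\theta,\eta)\ge1$ always. For the special types
$$\theta_\nu=(0^{T+\ell},\nu,0^T),$$
we moreover have $n(\theta_\lambda,\theta_\nu)\ge2^k$.

For $u\in\{0,1\}^m$ with $m\le T$, let $V(\theta,u)$ be the sum of $n(\theta,\eta)$ over all $\eta$ with $y\sqsupseteq u$. For each $\bar y$, the leading 1 in (9) contributes $S$, and the term containing $q$ contributes $\mathbf 1[\bar y=f]-S$. So (6) gives
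$$V(\theta,u)=(k+2)\,\lambda L^{|x|}\,\alpha_0(x_{\le m+\ell},u)+\mathbf 1[f\sqsupseteq u].\tag{10}$$

**Lemma C.3.** *Let $m+2\ell\le T$, $1\le r\le k$ and $u_0,\dots,u_r\in\{0,1\}^m$. The star count*
$$\sum_{\eta:\ y\sqsupseteq u_0}n(\theta,\eta)\prod_{i=1}^r\big(V(\eta,u_i)-\mathbf 1[x\sqsupseteq u_i]\big)\tag{11}$$
*depends on $\theta$ only through $x_{\le m+2\ell}$. If $\theta=\theta_\lambda$, then adding the vector $q'$ or $-q'$ to $(n(\theta,\theta_\nu))_\nu$ changes neither $V(\theta,\cdot)$ nor (11).*

*Proof.* The leading 1 in (9) contributes an amount that depends only on $x_{\le m}$. All other contributions have $g=\bar x$. For these, the indicator in (10) cancels the indicator in (11), and the product equals
$$\nu^rL^{r|y|}\,\Phi(y_{\le m+\ell}),\qquad\text{where }\Phi(u')=\prod_{i=1}^r(k+2)\,\alpha_0(u',u_i).$$
The term containing $q$ therefore contributes zero, by (8). By (7), the term containing $w$ contributes
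$$\Big(\sum_\nu\nu^r\Big)\sum_{u'\in\{0,1\}^{m+\ell},\ u'\sqsupseteq u_0}\Phi(u')\,\alpha_r(x_{\le m+2\ell},u').$$
This proves the first claim.

For the second, all the types $\theta_\nu$ have the same string, and they satisfy $g=\bar x$ when $\theta=\theta_\lambda$. So the changes are multiples of $\sum q'(\nu)$ and of $\sum q'(\nu)\nu^r$, which vanish by (8). ∎

### C.4. The Two Hypergraphs

***Proof of Theorem 4.4.*** *Construction.* Take sets $A^+,A^-$ of left nodes and $B^+,B^-$ of right nodes. For each odd $\nu$, put $|q'(\nu)|$ nodes of type $\theta_\nu$ in each of $A^+$ and $B^+$. For each even $\nu$, do the same in $A^-$ and $B^-$. Each of the four sets has $2^k$ nodes. Join $A^+$ completely to $B^+$, and $A^-$ completely to $B^-$. These nodes have depth 0.

Let $R=2kt+1$. For $i=0,\dots,R-1$, take each node of depth $i$, say of type $\theta$. Attach new children on the opposite side until it has exactly $n(\theta,\eta)$ neighbors of each type $\eta$. The lower bounds stated after (9) make this possible.

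Take a second copy of the result with the two sides exchanged, and join each node of depth $R$ to its copy. Call this bipartite graph $X$. Obtain $Y$ by changing only the edges between depth-0 nodes of the first copy: join $A^+$ completely to $B^-$ and $A^-$ completely to $B^+$ instead.

Every node has the same degree in $X$ and in $Y$. This degree is at least 2 and at most $T^{O_k(T)}=(t+1)^{O_k(t)}$. All 4-cycles consist of depth-0 nodes, and each such node has a child of its own. So no node's neighborhood contains another's. Reading right nodes as hyperedges therefore makes $X$ and $Y$ covered hypergraphs.

*The full test separates them.* By (10) with $m=0$, the types $\theta_\nu$ have distinct degrees. Let $d$ be the degree of $\theta_1$. Each of $A^+$ and $B^+$ has one node of this type, and $A^-$ and $B^-$ have none. So $X$ has exactly one more incidence with both ends of degree $d$ than $Y$ has. The histogram of $a^{(2)}$ determines this number.

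*The reduced test does not.* We first show, for each $s\le kt$:

> On first-copy nodes of depth at most $R-2s$, in $X$ and $Y$ together, $\mu_s$ is a function of the side and of the first $2\ell s$ bits of the string.

This is clear for $s=0$. Assume it for some $s<kt$, and put $m=2\ell s$, so that $m+2\ell\le T$. Let $v$ have depth at most $R-2s-2$. All nodes of its stars are covered by the hypothesis. It is therefore enough to count its stars by their sequences of prefixes of length $m$.

Both $v$ and its neighbors have depth less than $R$. Their neighbor counts are given by (9), except that in $Y$ the depth-0 nodes have these counts changed by $\pm q'$. By Lemma C.3, in either graph the star counts at $v$ equal (11), and so depend only on the first $m+2\ell$ bits of its string. This completes the induction.

It follows, by a second induction on $s\le kt$, that every node has the same color $\mu_s$ in $X$ as in $Y$. First-copy nodes of depth at most one are covered by the statement just proved, since $R-2s\ge1$. Every other node has exactly the same stars in both graphs, so the induction hypothesis applies to it.

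By Lemma C.1, every cell has the same color $b_k^{(t)}$ in $X$ as in $Y$. The reduced test of order $k$ therefore does not separate them at round $t$. ∎
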